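\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\newcommand{\MMD}{\mathrm{MMD}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Kernel herding on arbitrary weighted graphs: a posterior variance bound
and near-minimax convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel herding for kernels that invert a graph Laplacian, and for their continuum
limits. For every graph and every target distribution, the squared error after $n$ steps is at
most $n^{-2}$ times a sum of Gaussian process posterior variances at the selected points.
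The weighted form of this inequality characterizes these kernels.

The resulting rate depends only on the packing distances of the resistance metric.
We prove that, on each graph, no sequence of samples improves on it in the worst case by more
than a factor $O(\sqrt{\log\log n})$, with an absolute constant. Herding is optimal up to a
constant on all vertex-transitive graphs, and whenever the packing distances follow a power law.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We study the convergence rate of kernel herding for kernels that invert a graph Laplacian.
This class contains the regularized Laplacian and commute-time kernels of every weighted graph,
tree kernels, and continuum kernels such as $e^{-|x-y|}$ on the line.
We bound the error of herding for every such kernel, every target, and every way of breaking ties.
We then show that, for each kernel in the class, the bound is nearly the best that any sequence
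of samples can guarantee.

Let $X$ be a compact metric space, possibly finite, with at least two points. Let
$k(x,y)=\jap{\Phi(x),\Phi(y)}$ be a continuous kernel, where $\Phi$ takes values in a Hilbert space.
For a finite signed measure $\s$ on $X$ we write
\[
K\s(x)=\int k(x,y)\,d\s(y),\qquad \norm{\s}=\Bigl\|\int\Phi\,d\s\Bigr\|.
\]
Given a target probability measure $\mu$, herding \cite{Wel,CWS,BLO} selects points by the rule
\begin{equation}\label{eq-herding}
x_{n+1}\in\operatorname*{argmin}_{x\in X}K\s_n(x),\qquad
\s_n=\sum_{i=1}^n(\delta_{x_i}-\mu),\qquad n=0,1,\dots.
\end{equation}
Its error is the maximum mean discrepancy $\MMD_n=\norm{\s_n}/n$, which is the largest
integration error over the unit ball of the reproducing kernel Hilbert space.

The general guarantee is $\MMD_n=O(n^{-1/2})$, the same order as for random sampling.
The faster rate $O(1/(rn))$ of \cite{CWS} requires a ball of radius $r$ around $\int\Phi\,d\mu$
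inside the convex hull of $\Phi(X)$, relative to its affine hull. Bach, Lacoste-Julien and
Obozinski \cite{BLO} showed that no such ball exists in infinite dimension, and left unexplained
the fast convergence that they nevertheless observed. The same difficulty arises on a finite graph,
where $r$ degenerates as the smallest mass of $\mu$ tends to zero. The open problem is to find the
rate of herding without this assumption, and to decide whether another sequence would do better.

We answer both questions, up to a factor $\sqrt{\log\log n}$, for the following class. Set
\[
R(x,y)=\norm{\delta_x-\delta_y}^2=k(x,x)+k(y,y)-2k(x,y),\qquad D=\max_{x,y}R(x,y).
\]
We call $k$ a \emph{resistance kernel} if, for every finite $F\subset X$, the restriction of $R$
to $F$ is the effective resistance of a connected weighted graph with vertex set $F$.
Examples are given in Section~\ref{s-examples}. For a finite nonempty $S\subset X$, let
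$V(x\mid S)$ be the squared distance from $\Phi(x)$ to the affine hull of $\Phi(S)$. This is the
posterior variance at $x$ of a Gaussian process with covariance $k$ and unknown constant mean,
observed on $S$. We set $V(x\mid\emptyset)=D$.

Our first result is that herding with a resistance kernel always satisfies
\begin{equation}\label{eq-intro}
\MMD_n^2\le\frac1{n^2}\sum_{m=1}^nV(x_m\mid x_{m+1},\dots,x_n).
\end{equation}
The proof, in Section~\ref{s-discrete}, uses the fact that the Laplacian of $K\s_n$ is $\s_n$
itself. We complete the first $m$ points by a nonnegative measure of mass $n-m$, chosen through
an obstacle problem. Whatever the horizon $n$, the next herding point lies in the contact set of
this problem. As a result, the error splits into $n$ orthogonal pieces, each controlled by one
posterior variance. We also show that the weighted form of \eqref{eq-intro} fails for every other
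strictly positive definite kernel on a finite set.

Our second result compares herding with all other sequences. Define
\[
\e_j=\max_{p_0,\dots,p_j\in X}\ \min_{i\ne i'}R(p_i,p_{i'}),\qquad \Gamma(n)=\sum_{j=1}^n\e_j,
\]
so that $D=\e_1\ge\e_2\ge\cdots$, and define the minimax error
\[
\Lambda(n)=\sup_\mu\ \inf_{y_1,\dots,y_n\in X}\ \max_{m\le n}
\Bigl\|\sum_{i=1}^m(\delta_{y_i}-\mu)\Bigr\|^2 .
\]
The competing sequence may depend on both $\mu$ and $n$. Let $H(n)$ be the supremum of
$\max_{m\le n}\norm{\s_m}^2$ over all targets and all herding sequences. In
Sections~\ref{s-continuous} and~\ref{s-lower} we prove that, for every resistance kernel,
\begin{equation}\label{eq-minimax}
\frac{c\,\Gamma(n)}{\log\log(n+2)}\le\Lambda(n)\le H(n)\le2\Gamma(n).
\end{equation}
Throughout, $c$ and $C$ denote positive absolute constants. In particular, they do not depend on
the size, the degrees or the weights of the graph.

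We briefly describe the closest earlier work. For the first-order Sobolev kernel on the circle
and the uniform target, herding has an explicit description, and fast convergence was obtained by
Wirth, Kerdreux and Pokutta \cite{WKP}; see also Pausinger \cite{Pau}.
Bounds of Monte Carlo order for greedy rules were proved by Brown on graphs \cite{Bro},
by Bilyk et al.\ for the distance kernel on spheres \cite{BMMS}, and by Pronzato on finite
candidate sets \cite{Pro}. Gr\"unew\"alder \cite{Gru} gave a continuous kernel for which the rate
$O(1/n)$ fails. Harvey and Samadi \cite{HS} and Dwivedi and Mackey \cite{DM} obtained fast rates
with different algorithms, based on discrepancy theory. Our obstacle problem is known as partial
balayage \cite{GS} or the divisible sandpile \cite{LevP}. Sums of posterior variances are familiar
from Gaussian process bandits \cite{SKKS}, and our lower bound adapts the orthogonality method of
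Roth \cite{Roth}. For electrical networks and resistance metrics we refer to \cite{LP,Kig}.

%%%%%%%%%%%%%%%%%%%%%%%
\section{The discrete model}\label{s-discrete}

In this section $X$ is finite. We identify measures with vectors and write
$\jap{f,\s}=\sum_xf(x)\s(x)$. Except in Section~\ref{s-converse}, $k$ is a resistance kernel.

\subsection{The kernel as a fundamental solution}

Let $c_{xy}\ge0$ be the conductances of the graph, and set
\[
Lf(x)=\sum_yc_{xy}(f(x)-f(y)),\qquad
\E(f)=\jap{f,Lf}=\sum_{\{x,y\}}c_{xy}(f(x)-f(y))^2 .
\]
The effective resistance is $\jap{L^+(\delta_x-\delta_y),\delta_x-\delta_y}$, where $L^+$ is the
pseudoinverse. If $\s$ and $\tau$ have total mass zero, then both $\jap{K\s,\tau}$ and
$\jap{L^+\s,\tau}$ equal $-\frac12\sum_{x,y}R(x,y)\s(x)\tau(y)$. Hence $K\s-L^+\s$ is constant.
For every $\s$ of mass zero and every function $f$, it follows that
\begin{equation}\label{eq-fund}
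LK\s=\s,\qquad \E(K\s)=\norm{\s}^2,\qquad \E(f)=\norm{Lf}^2,\qquad
\jap{f,\s}^2\le\E(f)\norm{\s}^2 .
\end{equation}

We also use the minimum principle: if $S\ne\emptyset$ and $Lf\ge0$ outside $S$, then $f$ attains
its minimum on $S$. Indeed, all neighbors of a minimizer outside $S$ are minimizers, and the graph
is connected.

\subsection{The posterior variance}

\begin{lem}\label{l-harm}
Let $\emptyset\ne S\subset X$ and $x\in X$. The projection of $\Phi(x)$ on the affine hull of
$\Phi(S)$ is $\int\Phi\,d\omega$ for a probability measure $\omega$ on $S$. In particular,
$V(x\mid S)=\norm{\delta_x-\omega}^2$.
\end{lem}

\begin{proof}
We may assume $x\notin S$. Let $\omega$ be the signed measure of mass one on $S$ that represents
the projection. By orthogonality, $u=K(\delta_x-\omega)$ is constant on $S$.
Since $Lu=\delta_x-\omega\ge0$ outside $S$, this constant is the minimum of $u$.
Thus $\omega(y)=-Lu(y)\ge0$ for $y\in S$.
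\end{proof}

For $|S|=2$, the lemma says that no triangle with vertices in $\Phi(X)$ is obtuse.
Equivalently, $R$ satisfies the triangle inequality.

\subsection{The error of herding}

We allow unequal weights and inexact minimization. Given a target $\mu$, points
$x_1,\dots,x_n\in X$ and weights $\lambda_1,\dots,\lambda_n\in(0,1]$, set
\begin{equation}\label{eq-weighted}
\s_m=\sum_{i=1}^m\lambda_i(\delta_{x_i}-\mu),\qquad u_m=K\s_m,\qquad
\gamma_m=u_{m-1}(x_m)-\min_Xu_{m-1}.
\end{equation}
Herding corresponds to $\lambda_m=1$ and $\gamma_m=0$ for all $m$.

\begin{thm}\label{t-main}
For every target, all points and all weights as above,
\begin{equation}\label{eq-main}
\norm{\s_n}^2\le\sum_{m=1}^n\lambda_m^2\,V(x_m\mid x_{m+1},\dots,x_n)+4\sum_{m=1}^n\gamma_m .
\end{equation}
\end{thm}

\begin{proof}
Write $A_m=\sum_{i\le m}\lambda_i$ and $\nu_m=\sum_{i\le m}\lambda_i\delta_{x_i}$.
For $0\le m\le n$, call a function $w$ \emph{$m$-admissible} if
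\[
w\ge0\quad\text{and}\quad Lw+A_n\mu-\nu_m\ge0\quad\text{on }X.
\]
By \eqref{eq-fund}, $Lu_m+A_n\mu-\nu_m=(A_n-A_m)\mu\ge0$, so $u_m-\min u_m$ is $m$-admissible.
Let $w_m$ be the pointwise infimum of the $m$-admissible functions. Then
$0\le w_m\le u_m-\min u_m$, and therefore
\begin{equation}\label{eq-contact}
w_0=0,\qquad w_{m-1}(x_m)\le\gamma_m,\quad m=1,\dots,n.
\end{equation}

\begin{lem}\label{l-obstacle}
We have $Lw_n=\s_n$. For $1\le m\le n$, the function $z_m=w_m-w_{m-1}$ is nonnegative and
satisfies
\[
Lz_m=\lambda_m\delta_{x_m}-\pi_m,
\]
where $\pi_m\ge0$ has mass $\lambda_m$ and $\jap{w_{m-1},\pi_m}=0$.
\end{lem}

\begin{proof}
Set $\eta_m=Lw_m+A_n\mu-\nu_m$, which has mass $A_n-A_m$. Given $x$ and $t>0$, choose an
$m$-admissible $w$ with $w(x)\le w_m(x)+t$. Since $w\ge w_m$ everywhere,
$Lw_m(x)\ge Lw(x)-t\sum_yc_{xy}$. Letting $t\to0$ gives $\eta_m\ge0$. In particular $\eta_n=0$,
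which means that $Lw_n=\s_n$.

Next, $w_m\eta_m=0$ at every point. Otherwise we could decrease $w_m$ slightly at a point where
both factors are positive. This does not decrease $Lw_m$ at any other point, so the function
remains admissible, contrary to the definition of $w_m$.

Every $m$-admissible function is $(m-1)$-admissible, and hence $z_m\ge0$. Put
$\pi_m=\eta_{m-1}-\eta_m$. It has mass $\lambda_m$, and $Lz_m=\lambda_m\delta_{x_m}-\pi_m$.
If $\eta_m(x)=0$, then $\pi_m(x)\ge0$. If $\eta_m(x)>0$, then $w_m(x)=0$, so $z_m(x)=0$.
In that case $Lz_m(x)\le0$, and again $\pi_m(x)\ge0$. Finally, $0\le\pi_m\le\eta_{m-1}$ implies
$\jap{w_{m-1},\pi_m}=0$.
\end{proof}

By Lemma~\ref{l-obstacle} and \eqref{eq-contact},
\[
\E(w_m)-\E(w_{m-1})=\E(z_m)+2\lambda_mw_{m-1}(x_m)\le\E(z_m)+2\gamma_m .
\]
Summing over $m$, we obtain
\begin{equation}\label{eq-pyth}
\norm{\s_n}^2=\E(w_n)\le\sum_{m=1}^n\E(z_m)+2\sum_{m=1}^n\gamma_m .
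\end{equation}

Let $v_m=V(x_m\mid x_{m+1},\dots,x_n)$. For $m=n$, convexity gives
\[
\E(z_n)=\norm{\lambda_n\delta_{x_n}-\pi_n}^2\le\lambda_n^2D=\lambda_n^2v_n .
\]
For $m<n$, Lemma~\ref{l-harm} provides a probability measure $\omega_m$ on
$\{x_{m+1},\dots,x_n\}$ with $\norm{\delta_{x_m}-\omega_m}^2=v_m$. Since $z_m$ and $\pi_m$ are
nonnegative,
\begin{align*}
\E(z_m)&\le\lambda_mz_m(x_m)
=\lambda_m\jap{z_m,\delta_{x_m}-\omega_m}+\lambda_m\jap{z_m,\omega_m}\\
&\le\lambda_m\sqrt{\E(z_m)v_m}+\sum_{j>m}z_m(x_j).
\end{align*}
The arithmetic-geometric mean inequality now gives
$\E(z_m)\le\lambda_m^2v_m+2\sum_{j>m}z_m(x_j)$. Moreover, by \eqref{eq-contact},
\[
\sum_{m}\sum_{j>m}z_m(x_j)=\sum_{j=1}^nw_{j-1}(x_j)\le\sum_{j=1}^n\gamma_j .
\]
Inserting these estimates in \eqref{eq-pyth} proves Theorem~\ref{t-main}.
\end{proof}

\subsection{Characterization of resistance kernels}\label{s-converse}

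The hypothesis on the kernel is also necessary.

\begin{thm}\label{t-converse}
Let $k$ be a strictly positive definite kernel on a finite set $X$. Suppose that \eqref{eq-main}
holds for all $n$, all targets, all weights, and all points with $\gamma_1=\dots=\gamma_n=0$.
Then $k$ is a resistance kernel.
\end{thm}

\begin{proof}
Regard $K$ as a matrix, and set
\[
L=K^{-1}-\frac{K^{-1}\mathbf 1\mathbf 1^\top K^{-1}}{\mathbf 1^\top K^{-1}\mathbf 1}.
\]
This matrix is positive semidefinite, its null space consists of the constants, and $LK\s=\s$ for
$\s$ of mass zero. If its off-diagonal entries are nonpositive, it is the Laplacian of a connected
graph with effective resistance $R$. The same then holds on every subset of $X$, by taking a Schur
complement \cite[Chapter~2]{Kig}. So suppose that $L(p,q)>0$ for some $p\ne q$.
The set $S=X\setminus\{p,q\}$ is nonempty, since the rows of $L$ sum to zero.

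For $0<\theta<1/2$, let $\mu(p)=\theta$ and $\mu(q)=0$, and spread the remaining mass uniformly
on $S$. Take $x_1=p$, $\lambda_1=1$ and $\lambda_m=\theta$ for $m\ge2$, and continue indefinitely
with $\gamma_m=0$. Only the last occurrence of each point contributes to \eqref{eq-main}, so
\begin{equation}\label{eq-conv}
\norm{\s_n}^2\le V(p\mid x_2,\dots,x_n)+|X|D\theta^2 .
\end{equation}
Thus the entries of $\s_n$ are bounded uniformly in $n$ and $\theta$, and every point of positive
mass is selected infinitely often. Once $p$ has been selected a second time, \eqref{eq-conv}
gives $\s_n=O(\theta)$. As $\s_n(q)$ is nonnegative and nondecreasing in $n$, we conclude that
$\s_n(q)=O(\theta)$ for all $n$.

Let $m$ be the first time by which every point of $S$ has been selected. Then $x_m\in S$ and
$\s_{m-1}(x_m)=-A_{m-1}\mu(x_m)$. Hence $A_m=O(1)$ and $\s_m(p)\ge1-O(\theta)$.
Along a sequence $\theta\to0$, the measures $\s_m$ and $\s_{m-1}$ have a common limit $\s$, and
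\[
\s(q)=0,\qquad\s(p)\ge1,\qquad\norm{\s}^2\le V(p\mid S).
\]
On the other hand, $\norm{\s}^2\ge\s(p)^2V(p\mid S)$ and $V(p\mid S)>0$. Therefore
$\s=\delta_p-\omega$, where $\omega$ represents the projection of $\Phi(p)$ on the affine hull of
$\Phi(S)$. The function $u=K\s$ takes a constant value $t$ on $S$, and $u(p)-t=\norm{\s}^2>0$. From
\[
0=\s(q)=L(q,q)(u(q)-t)+L(q,p)(u(p)-t)
\]
we get $u(q)<t$. However, $u_{m-1}$ attains its minimum on $S$, and hence so does its limit $u$.
This is a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{The continuous model}\label{s-continuous}

From now on, $k$ is a resistance kernel on a general compact space $X$.

\subsection{Reduction to finite sets}

\begin{thm}\label{t-compact}
With the notation \eqref{eq-weighted}, inequality \eqref{eq-main} holds on $X$ for every Borel
probability measure $\mu$.
\end{thm}

\begin{proof}
Let $F\subset X$ be a finite set containing $x_1,\dots,x_n$, and let $\Pi$ be the orthogonal
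projection on the affine hull of $\Phi(F)$. By Lemma~\ref{l-harm}, applied on $F\cup\{x\}$, each
$\Pi\Phi(x)$ belongs to the convex hull of $\Phi(F)$. Hence
$\Pi\int\Phi\,d\mu=\int\Phi\,d\mu_F$ for a probability measure $\mu_F$ on $F$.

By orthogonality, $K(\mu-\mu_F)$ is constant on $F$. Replacing $(X,\mu)$ by $(F,\mu_F)$ therefore
does not increase any $\gamma_m$, and it leaves the variances unchanged. By Theorem~\ref{t-main},
the right side of \eqref{eq-main} bounds $\norm{\s_n+A_n(\mu-\mu_F)}^2$. Finally,
\[
\norm{\mu-\mu_F}^2\le\max_{x\in X}\min_{y\in F}R(x,y),
\]
and by compactness we can choose $F$ to make this arbitrarily small.
\end{proof}

\subsection{Convergence rate}

\begin{thm}\label{t-rate}
For every target and every herding sequence \eqref{eq-herding},
\[
n^2\,\MMD_n^2\le D+\Gamma(n-1)\le2\Gamma(n).
\]
In particular, $H(n)\le2\Gamma(n)$, and $\MMD_n=o(n^{-1/2})$ uniformly in the target.
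\end{thm}

\begin{proof}
For $m<n$ we have $V(x_m\mid x_{m+1},\dots,x_n)\le r_m:=\min_{i>m}R(x_m,x_i)$.
Let $r$ be the $j$-th largest of $r_1,\dots,r_{n-1}$. The points corresponding to the $j$ largest
values, together with $x_n$, have mutual resistances at least $r$. Hence $r\le\e_j$, and
$\sum_{m<n}r_m\le\Gamma(n-1)$. The bound now follows from Theorem~\ref{t-compact}.
By compactness $\e_j\to0$, so $\Gamma(n)=o(n)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Some observations}

\subsection{Examples}\label{s-examples}

The commute-time kernel $L^+$ of a connected weighted graph is a resistance kernel. So is every
kernel on a finite set whose inverse matrix has nonpositive off-diagonal entries and nonnegative
row sums. To see this, add a ground vertex, joined to each vertex by a conductance equal to its
row sum. Then $R$ is the effective resistance in the enlarged graph, and a Schur complement
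removes the ground vertex.

This covers the regularized Laplacian kernels $(\kappa I+L)^{-1}$, $\kappa>0$, of \cite{SK}.
It also covers the graph Mat\'ern kernels $(\kappa I+L)^{-\alpha}$ of \cite{BAT} with
$0<\alpha<1$, because $(\kappa I+L)^\alpha$ is a positive multiple of
$\int_0^\infty(I-e^{-t\kappa}e^{-tL})t^{-1-\alpha}dt$ and $e^{-tL}$ is a stochastic matrix.
The class is closed under restriction, so herding may be confined to any closed candidate set that
contains the support of $\mu$.

Suppose that $X$ has $N$ points, and let $W$ be the weight of a minimum spanning tree for the
metric $R$. A tour around this tree shows that $\e_j\le2W/(j+1)$, and $\e_j=0$ for $j\ge N$.
Theorem~\ref{t-rate} gives, for every target,
\[
\MMD_n\le\frac1n\min\Bigl\{\sqrt{ND},\ \sqrt{W(1+2\log n)}\Bigr\}.
\]

The function $e^{-|x|}$ is a fundamental solution of a second-order operator, both on the line and
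on uniform grids, as used by Maci\`a and Nakamura \cite{MN} for networks with fixed biases.
For arbitrary points $t_1<\dots<t_N$ with gaps $h_i=t_{i+1}-t_i$, the inverse of
$(e^{-|t_i-t_j|})$ is tridiagonal. Its off-diagonal entries are $-1/(2\sinh h_i)$, and its row sums
are $\frac12(\tanh\frac{h_{i-1}}2+\tanh\frac{h_i}2)$, with $h_0=h_N=\infty$. Hence $e^{-|x-y|}$ is
a resistance kernel, and $\e_j\asymp1/j$ on an interval. The same holds for the first-order
periodic kernel of \cite{BLO}, whose $R$ is the resistance metric of a circle.

Other rates occur for hierarchical kernels. Let $X$ be the set of infinite words over $B\ge2$
letters, and let $k(x,y)=\sum_{i=1}^{l}\rho^i$, where $0<\rho<1$ and $l$ is the length of the
longest common prefix of $x$ and $y$. Then $R$ is a tree metric, so $k$ is a resistance kernel,
and $\e_j\asymp j^{-\theta}$ with $\theta=\log(1/\rho)/\log B$.

\subsection{Step sizes and inexact minimization}

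The sequences in \eqref{eq-weighted} with $\gamma_m=0$ are the runs of the Frank--Wolfe algorithm
with step sizes $\lambda_m/A_m$. The open-loop steps $l/(m+l-1)$, $l\ge1$, studied in \cite{WKP}
correspond to nondecreasing weights. Normalizing by $\lambda_n=1$, we find that the error of the
weighted rule is at most
\[
\frac{l}{n+l-1}\sqrt{2\Gamma(n)}
\]
for every target. For equal weights, \eqref{eq-main} also shows that the rate of
Theorem~\ref{t-rate} survives minimization errors with $\sum_{m\le n}\gamma_m=O(\Gamma(n))$.

\subsection{The star graph}\label{s-star}

Consider a star with center $o$, unit resistances and at least $n$ leaves, and let $\mu=\delta_o$.
Every unused leaf minimizes $K\s_m$, so herding may select $n$ distinct leaves. Then
$\norm{\s_n}^2=n$, while the right side of \eqref{eq-main} is $n+O(\log n)$. The constant in front
of the variances is therefore sharp.

For this target, the constant sequence $o,o,\dots$ has no error at all. Thus herding need not be
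near-optimal for each individual target, which is why \eqref{eq-minimax} compares worst cases.

%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimality of herding with resistance kernels}\label{s-lower}

We now prove lower bounds for arbitrary sequences $y_1,\dots,y_n$. Here we write
\[
\s_m=\sum_{i=1}^m(\delta_{y_i}-\mu),\qquad M=\max_{m\le n}\norm{\s_m}^2,\qquad d=\sqrt R .
\]
All our targets have finite support. We work in the graph on a finite set $F$ that contains this
support and all the $y_i$, and we use the inequality
\begin{equation}\label{eq-max}
\E(\max_j\phi_j)\le\sum_j\E(\phi_j),
\end{equation}
which holds edge by edge.

\subsection{Test functions and time scales}

The first lemma rests on a form of Foster's theorem on effective resistances (see \cite{LP}).

\begin{lem}\label{l-bump}
Let $s>0$, let $A\subset F$, and let $p_1,\dots,p_N\in A$ satisfy $d(p_i,p_j)\ge s$ for $i\ne j$.
There are functions $f_j,g_j:F\to[0,1]$ with the following properties.
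\begin{enumerate}
\item[(i)] $g_j(p_j)=1$, and $f_j=1$ wherever $g_j>0$.
\item[(ii)] The $f_j$ have disjoint supports, and $f_j(y)=0$ if $d(y,p_j)\ge s/4+d(y,A)$.
\item[(iii)] $\sum_j(\E(f_j)+\E(g_j))\le256(|A|-1)/s^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Pi$ be the projection on the affine hull of $\Phi(A)$, and set
\[
t_j(x)=\norm{\Pi\Phi(x)-\Phi(p_j)}/s,\qquad f_j=\min\{1,(2-8t_j)_+\},\qquad g_j=(1-8t_j)_+ .
\]
Properties (i) and (ii) follow from the triangle inequality and
$\norm{\Pi\Phi(y)-\Phi(y)}\le d(y,A)$.

Let $(\tau_l)$ be an orthonormal basis, for $\norm{\cdot}$, of the measures of mass zero on $A$.
By \eqref{eq-fund},
\[
\sum_{\{x,y\}}c_{xy}\norm{\Pi\Phi(x)-\Pi\Phi(y)}^2=\sum_l\E(K\tau_l)=|A|-1 .
\]
Each $f_j$ and $g_j$ is an $(8/s)$-Lipschitz function of $\Pi\Phi$. By (i) and (ii), at most two
indices $j$ contribute on any edge. This gives (iii).
\end{proof}

For $T\ge1$ and $y\in F$, define
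\[
\beta_T(y)=\sup_{\phi\ge0}\bigl\{\phi(y)-2T\jap{\phi,\mu}-\E(\phi)\bigr\}\ge0 .
\]
Choosing $\phi=f/(4B)$, we see that for $f\ge0$ and $B>0$,
\begin{equation}\label{eq-beta}
f(y)=1,\quad\jap{f,\mu}\le\frac1{4T},\quad\E(f)\le B
\quad\Longrightarrow\quad\beta_T(y)\ge\frac1{16B}.
\end{equation}
The next lemma shows that these quantities add up over points and over time scales.
Let $\mathcal T=\{1,2,4,\dots\}\cap[1,n]$.

\begin{lem}\label{l-roth}
$\displaystyle\sum_{i=1}^n\sum_{T\in\mathcal T}T\beta_T(y_i)\le CnM$.
\end{lem}

\begin{proof}
Set $\s_m=\s_n$ for $n<m\le2n$, and $\s_m=0$ for $m\le0$ and for $m>2n$. For $T\in\mathcal T$ and
$1\le m\le n$, let
\[
\rho_{T,m}=\frac1T\sum_{l=0}^{T-1}(\s_{m+l}-\s_{m+l-T})
=\sum_{i=1}^n\Bigl(1-\frac{|i-m|}T\Bigr)_+(\delta_{y_i}-\mu).
\]
The first expression is a convolution on $\mathbb Z$. Its Fourier multiplier has modulus
\[
\frac{|1-e^{\mathrm iT\xi}|^2}{T|1-e^{\mathrm i\xi}|}\le\min\Bigl\{T|\xi|,\frac{2\pi}{T|\xi|}\Bigr\},
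\qquad0<|\xi|\le\pi .
\]
The sum of the squares over $T\in\mathcal T$ is at most $C$. Plancherel's theorem gives
\begin{equation}\label{eq-LP}
\sum_{T\in\mathcal T}\sum_{m=1}^n\norm{\rho_{T,m}}^2\le C\sum_{m\in\mathbb Z}\norm{\s_m}^2\le2CnM .
\end{equation}

Fix $T$ and $m$, and let $I=\{1\le i\le n:|i-m|\le T/2\}$. The weights in $\rho_{T,m}$ are at
least $1/2$ on $I$, and their total is at most $T$. Take any $\phi_i\ge0$, $i\in I$, and put
$\phi=\max_{i\in I}\phi_i$. By \eqref{eq-fund} and \eqref{eq-max},
\[
\norm{\rho_{T,m}}^2\ge2\jap{\phi,\rho_{T,m}}-\E(\phi)
\ge\sum_{i\in I}\bigl(\phi_i(y_i)-2T\jap{\phi_i,\mu}-\E(\phi_i)\bigr).
\]
Hence $\norm{\rho_{T,m}}^2\ge\sum_{i\in I}\beta_T(y_i)$. Each $i$ belongs to $I$ for at least
$T/2$ values of $m$, so the lemma follows from \eqref{eq-LP}.
\end{proof}

\subsection{Vertex-transitive graphs}

\begin{thm}\label{t-transitive}
Suppose that $X$ is finite and that the permutations preserving $R$ act transitively on $X$.
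For the uniform target, every sequence satisfies $M\ge c\,\Gamma(n)$.
\end{thm}

\begin{proof}
Take $F=X$. Since $R$ determines $L$, the function $\beta_T$ is constant. Let $T\in\mathcal T$ be
such that $\e_{8T}>0$. Apply Lemma~\ref{l-bump} with $s^2=\e_{8T}$ to a set $A$ of $8T$ points at
mutual distances at least $s$. The average over $j$ of $8T\jap{f_j,\mu}+s^2\E(f_j)/256$ is at
most $2$. So for some $j$ we have $\jap{f_j,\mu}\le1/(4T)$ and $\E(f_j)\le512/s^2$, and
\eqref{eq-beta} gives $\beta_T\ge c\,\e_{8T}$. By Lemma~\ref{l-roth},
\[
\Gamma(n)\le7D+\sum_{T\in\mathcal T}8T\e_{8T}\le7D+CM .
\]
Finally, $\norm{\delta_y-\mu}$ does not depend on $y$, so $D\le4\norm{\s_1}^2\le4M$.
\end{proof}

\subsection{General resistance kernels}

Without symmetry, we have to construct a target that is difficult at many scales at once.

\begin{thm}\label{t-block}
If $1\le a\le b$ are integers and $b^2\le an$, then
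\[
\Lambda(n)\ge c\sum_{j=1}^b\min\{\e_j,\e_a\}.
\]
\end{thm}

\begin{proof}
We may assume $\e_a>0$. If $R(p,q)=D$ and $\mu=\frac12(\delta_p+\delta_q)$, then
\[
\norm{\delta_y-\mu}^2=\tfrac12R(y,p)+\tfrac12R(y,q)-\tfrac14D\ge\tfrac14D
\]
for every $y$. Hence $D\le4\Lambda(n)$. The rest of the proof has four steps.

\medskip\noindent\textbf{1. The points.}
Let $b'$ be the largest $j\le b$ with $\e_j\ge a\e_a/b$, so that $b'\ge a$. For $j\le b'$, let
$s_j$ be the largest number in $2^{\mathbb Z}$ that does not exceed
$\frac12\min\{\e_j,\e_a\}^{1/2}$. We call $s_j$ the \emph{level} of $j$. The indices $b'<j\le b$
contribute at most $a\e_a$ to the sum in the theorem, and the indices $j\le a$ contribute exactly
this amount. Therefore
\begin{equation}\label{eq-levels}
\Sigma:=\sum_{j\le b'}s_j^2\ge\frac1{32}\sum_{j\le b}\min\{\e_j,\e_a\},\qquad
\frac{s_1}{s_j}\le2\sqrt{b/a}.
\end{equation}

Choose $p_1$ arbitrarily, and let $p_{j+1}$ maximize the distance to $\{p_1,\dots,p_j\}$. Denote
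this maximal distance by $d_j$. The points $p_1,\dots,p_{j+1}$ have mutual distances at least $d_j$.
Also, among any $j+1$ points of $X$, two share a nearest point in $\{p_1,\dots,p_j\}$. Thus
\begin{equation}\label{eq-net}
\tfrac12\sqrt{\e_j}\le d_j\le\sqrt{\e_j}.
\end{equation}
In particular, $d(p_i,p_j)\ge s_j$ for $i<j\le b'$. Let $P=\{p_1,\dots,p_{b'}\}$ and
$B_j=\{p\in P:d(p,p_j)<s_j/3\}$. The sets $B_j$ of a given level are disjoint. If $p_i\in B_j$ and
$i\ne j$, then $i>j$ and $s_i<s_j$.

\medskip\noindent\textbf{2. The target.}
Define, by downward induction on $j$,
\[
Q_j=1+\sum_{i>j,\ p_i\in B_j}Q_i .
\]
Then $\sum_jQ_j$ is the number of chains $j_1<\dots<j_r$, $r\ge1$, with
$p_{j_{l+1}}\in B_{j_l}$ for all $l<r$. By disjointness, a chain ending at $i$ is determined by the
levels of its other members. These form a subset of $2^{\mathbb Z}\cap(s_i,s_1]$, so at most
$s_1/s_i$ chains end at $i$. By \eqref{eq-levels},
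\[
\sum_jQ_j\le2b\sqrt{b/a}\le2b^2/a\le2n .
\]
Let $\mu$ give mass $q_j=Q_j/\sum_iQ_i$ to $p_j$. Then
\begin{equation}\label{eq-mass}
q_j\ge\frac1{2n},\qquad\mu(B_j)\le2q_j .
\end{equation}
Now fix any sequence $y_1,\dots,y_n$, and take $F=P\cup\{y_1,\dots,y_n\}$.

\medskip\noindent\textbf{3. The test functions.}
For each level $s$ that occurs, let $N_s$ be the number of $j\le b'$ with $s_j\ge s/64$, and let
$P_s$ consist of the first $\min\{N_s+1,b'\}$ points of $P$. Every point of $P$ lies within $s/32$
of $P_s$. This is clear if $N_s=b'$. Otherwise $j=N_s+1$ satisfies $j>a$ and $s_j\le s/128$, so
\eqref{eq-net} gives $d_j\le\sqrt{\e_j}\le4s_j\le s/32$.

Apply Lemma~\ref{l-bump} to the points of level $s$, with $A=P_s$. Doing so for every level defines
$f_j$ and $g_j$ for all $j\le b'$. By (ii), $f_j$ vanishes on $P\setminus B_j$, and hence
$\jap{f_j,\mu}\le2q_j$. By (iii),
\[
\sum_js_j^4\bigl(\E(f_j)+\E(g_j)\bigr)\le256\sum_ss^2N_s\le C\Sigma .
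\]
Thus, for a large absolute constant $C_1$, the indices with $\E(f_j)+\E(g_j)>C_1/s_j^2$ contribute
at most $\Sigma/2$ to $\Sigma$. There are fewer than eight indices with $q_j>1/8$, and they
contribute at most $2D$. The set $J$ of the remaining indices satisfies
\begin{equation}\label{eq-good}
\Sigma/2\le2D+\sum_{j\in J}s_j^2 .
\end{equation}

\medskip\noindent\textbf{4. The error.}
Let $n_j$ be the number of $i$ with $g_j(y_i)>0$. Split $J$ into
$J_-=\{j\in J:n_j<nq_j/2\}$ and $J_+=J\setminus J_-$.

If $J_-$ is nonempty, put $\phi=\max_{j\in J_-}s_j^2g_j$. Then $\phi(p_j)\ge s_j^2$ for
$j\in J_-$, and $\phi\le\sum_{j\in J_-}s_j^2g_j$. By \eqref{eq-mass} and \eqref{eq-max},
\[
-\jap{\phi,\s_n}\ge\sum_{j\in J_-}s_j^2(nq_j-n_j)\ge\frac14\sum_{j\in J_-}s_j^2,\qquad
\E(\phi)\le C_1\sum_{j\in J_-}s_j^2 .
\]
It follows from \eqref{eq-fund} that $\sum_{j\in J_-}s_j^2\le16C_1M$.

For $j\in J_+$, let $T_j$ be the largest $T\in\mathcal T$ with $Tq_j\le1/8$. By \eqref{eq-mass},
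$T_jq_j\ge1/16$, and hence $T_jn_j\ge n/32$. If $g_j(y)>0$, then $f_j(y)=1$, and \eqref{eq-beta}
gives $\beta_{T_j}(y)\ge s_j^2/(16C_1)$. For fixed $y$, the indices with $g_j(y)>0$ have distinct
levels. Summing a geometric series, we obtain
\[
\sum_{j\in J_+:\ T_j=T,\ g_j(y)>0}s_j^2\le C\beta_T(y),\qquad T\in\mathcal T,\ y\in F.
\]
Therefore, by Lemma~\ref{l-roth},
\[
\frac n{32}\sum_{j\in J_+}s_j^2\le\sum_{j\in J_+}s_j^2T_jn_j
\le C\sum_{i=1}^n\sum_{T\in\mathcal T}T\beta_T(y_i)\le CnM .
\]

Together with \eqref{eq-good}, these bounds give $\Sigma\le4D+CM$. The target does not depend on
the sequence, and $D\le4\Lambda(n)$, so $\Sigma\le C\Lambda(n)$. In view of \eqref{eq-levels},
Theorem~\ref{t-block} is proved.
\end{proof}

We can now compare herding with the best sequence.

\begin{thm}\label{t-minimax}
The inequalities \eqref{eq-minimax} hold for every resistance kernel and every $n\ge1$.
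If moreover $\e_j\asymp j^{-\theta}$ for some $\theta>0$, then for $n\ge2$,
\[
\frac{\sqrt{H(n)}}n\asymp\frac{\sqrt{\Lambda(n)}}n\asymp
\begin{cases}
n^{-(1+\theta)/2},&\theta<1,\\
n^{-1}\sqrt{\log n},&\theta=1,\\
n^{-1},&\theta>1.
\end{cases}
\]
\end{thm}

\begin{proof}
By definition $\Lambda(n)\le H(n)$, and $H(n)\le2\Gamma(n)$ by Theorem~\ref{t-rate}.
For the lower bound, put $t_i=n^{1-2^{-i}}$, $i\ge0$. Suppose that $[t_i,t_{i+1})$ contains an
integer, and let $a$ and $b$ be the smallest and the largest one. Then
$b^2\le t_{i+1}^2=nt_i\le an$, and Theorem~\ref{t-block} gives $\sum_{j=a}^b\e_j\le C\Lambda(n)$.
At most $C\log\log(n+2)$ of these intervals cover $[1,n/2)$. With $a=\lceil n/2\rceil$, the
remaining terms satisfy
\[
\sum_{j=a}^n\e_j\le2a\e_a\le C\Lambda(n),
\]
by Theorem~\ref{t-block} with $b=a$. This proves \eqref{eq-minimax}.

The choices $a=b=n$ and $(a,b)=(1,\lfloor\sqrt n\rfloor)$ give
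\[
\Lambda(n)\ge c\max\bigl\{n\e_n,\ \Gamma(\lfloor\sqrt n\rfloor)\bigr\}.
\]
If $\e_j\asymp j^{-\theta}$, the right side is comparable to $\Gamma(n)$. The latter is of order
$n^{1-\theta}$, $\log n$ or $1$ in the three cases.
\end{proof}

\begin{rem}
For $\theta<1$, even optimized weights at a single sample size cannot improve the rate.
Let $\mu$ be uniform on a set $A$ of $2n$ points with mutual resistances at least $\e_{2n}$, and
let $\nu$ be any signed measure of mass one on $n$ nodes. Take $F$ to be the union of $A$ and the
nodes. At least $n$ of the functions $f_j$ of Lemma~\ref{l-bump} vanish at all nodes.
Their maximum $\phi$ satisfies $\jap{\phi,\mu-\nu}\ge1/2$ and $\E(\phi)\le512n/\e_{2n}$.
Hence $\norm{\mu-\nu}^2\ge\e_{2n}/(2048n)$.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and discussion}

For every resistance kernel, we have determined the worst-case error of herding, and the minimax
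error over all sequences, up to a factor $\sqrt{\log\log n}$. Both are governed by the packing
distances of the resistance metric. We add a few remarks on the scope of the results.
\begin{itemize}
\item The upper bound needs no interior condition and no regularity of the graph or the target.
It also covers open-loop Frank--Wolfe steps and inexact minimization.
\item The factor $\sqrt{\log\log n}$ is absent for vertex-transitive graphs and for power-law
packing distances. We have not decided whether $H(n)\le C\Lambda(n)$ holds in general.
\item Optimality is meant in the worst case over targets, for a fixed kernel. By
Section~\ref{s-star}, it cannot hold for every individual target.
\item Smooth kernels such as the Gaussian kernel lie outside the class, because their $R$ violates
the triangle inequality. We make no claim for them, or for the Laplace kernel in dimension two or
more.
\end{itemize}

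By Theorem~\ref{t-converse}, inequality \eqref{eq-main} cannot be extended unchanged to a larger
class of strictly positive definite kernels. It remains open whether it holds up to a constant
factor for kernels whose inverse is close to a graph Laplacian.

\end{document}
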